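\documentclass[10pt, journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Baseline Inflation Bound for Self-Reported Demand Response With Quadratic Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the baseline inflation theorems of Muthirayan, Baeyens, Chakraborty, Poolla and Khargonekar. In their Demand Response (DR) program, a consumer reports a baseline and is called with probability $p$. A called consumer earns $\pi_2$ per unit of measured reduction, and an uncalled consumer is penalized for departing from the report. As in their analysis, let consumption be unconstrained, let the utility be quadratic with curvature $-1/d$, and let the penalty be quadratic with curvature $1/\lambda$ outside a deadband of half-width $\epsilon\ge0$. We show that the expected inflation of an optimal report is within $\epsilon$ of $(d+\lambda)p\pi_2/(1-p)$. This inequality contains both their exact formula and their deadband bound. The proof rests on one observation: shifting the report and the consumption by the same amount changes neither the reward nor the penalty. It does not differentiate the expected cost, smooth the penalty, or split into cases. Their hypothesis on the range of the true baseline is used only for individual rationality. Finally, the same shift recovers their optimality condition for differentiable, strictly concave utilities and differentiable convex penalties.
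\end{abstract}

\section{Introduction}

Incentive-based Demand Response (DR) programs pay consumers for using less electricity than they otherwise would. The reference level, called the baseline, cannot be metered, and a consumer who can influence it gains by pushing it up \cite{chao}. Muthirayan \emph{et al.}~\cite{source} proposed that the System Operator (SO) simply ask each consumer for its baseline. Exaggeration is restrained by calling consumers at random and penalizing those who are not called when they depart from their reports.

The central result of \cite{source} measures the exaggeration that remains when the utility is quadratic and consumption is uncertain. It has two parts. Theorem~3 of \cite{source} gives the expected inflation exactly for a quadratic penalty. Theorem~4 bounds it when the penalty has a deadband, and shows that a wide enough deadband makes participation individually rational.

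\subsection{Our Contribution}

We prove both parts by one argument, which has two steps.
\begin{enumerate}
\item \emph{Balance.} The reward and the penalty depend only on the report minus the consumption, so a common shift of the two leaves them unchanged. With quadratic utility, the best shift makes mean consumption equal to the mean true baseline. This determines how much an uncalled consumer over-consumes on average.
\item \emph{Proportionality.} In each realization, the inflation of the report is a fixed multiple of that over-consumption, up to an error no larger than the half-width of the deadband.
\end{enumerate}
Taking expectations finishes the proof. The whole argument is in Appendices~A and~B, and it uses no result from \cite{source} or elsewhere. It also gives slightly more than the original statement: the inflation bound is two-sided, and it does not require the true baseline to be bounded.

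For completeness, we also check that an optimal report exists in the quadratic setting, and we use the same shift to recover Theorems~1 and~2 of \cite{source}. The main proof does not depend on these additions. We do not revisit the analysis of the SO's cost or the comparison with other baseline methods.

\subsection{Related Work}

The \emph{original proof} in \cite{source} works with the expected cost as a function of the report alone. It differentiates the uncalled consumption implicitly, differentiates the expected cost twice to establish convexity, derives an optimality condition, and inverts the marginal utility and the marginal penalty. The deadband then needs a second argument. There the penalty is approximated by twice differentiable piecewise cubics, two cases are distinguished, an ordering lemma is combined with Jensen's inequality, and a limit is taken. None of these steps appears in our proof of the inflation bound. The value of the mean over-consumption does occur in \cite{source}, as an intermediate consequence of the optimality condition. Our simplification is to obtain it first, directly, and for all the penalties at once. For individual rationality we use the same fallback report as \cite{source}.

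\emph{Other self-reporting mechanisms} use different models. Muthirayan, Kalathil, Poolla and Varaiya \cite{mech} obtain truthful reports for deterministic piecewise linear utilities. Vuelvas, Ruiz and Gruosso \cite[Theorem~3]{vuelvas} treat a deterministic, saturating quadratic utility under another payment rule. By a case analysis they find the inflation $dp\pi_2/(1-p)$, in our notation, for calling probabilities below a threshold. Satchidanandan, Roozbehani and Dahleh \cite{twostage} handle random baselines with a repeated mechanism of Vickrey--Clarke--Groves type.

The \emph{tools} we use are classical. The shift is the argument by which least squares residuals have mean zero when the model has an intercept. The differentiability argument for general utilities in Appendix~D is that of Benveniste and Scheinkman \cite{bs}, written out in one dimension.

The paper proceeds as follows. Section~\ref{sec:setup} sets up the model. Section~\ref{sec:main} states the balance lemma and the main theorem. Section~\ref{sec:general} treats general utilities, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

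\section{Problem Setup}\label{sec:setup}

This section recalls the model of \cite{source}. Table~\ref{tab:notation} lists the symbols.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering\small
\begin{tabular}{cl}
\toprule
$\theta$ & Random state of the consumer\\
$u$, $\mu$ & Utility and marginal utility\\
$f$ & Reported baseline\\
$p$ & Probability of being called\\
$\pi_0$, $\pi_2$ & Retail price and reward per unit\\
$\phi$ & Penalty function\\
$q^a$, $\bar q$ & True baseline and its mean\\
$q^b$, $q^c$ & Consumption when uncalled and when called\\
$H$ & Expected cost of a report\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Consumer Model}

A consumer in a random state $\theta$ derives utility $u(q,\theta)$ from consuming $q$. The utility is measurable in $\theta$, and is strictly concave and differentiable in $q$, with $\mu=\partial u/\partial q$. Outside the program, the consumer's cost is
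\[
J^a(q,\theta)=\pi_0q-u(q,\theta).
\]
Its minimizer $q^a=q^a(\theta)$ is the \emph{true baseline}, and we write $\bar q=\E q^a$. We call the utility \emph{quadratic} if $\partial^2u/\partial q^2=-1/d$ for all $(q,\theta)$, where $d>0$ is a constant.

\subsection{Incentive-Based Demand Response Program}

\emph{Stage 1 (Reporting).} The consumer reports a baseline $f$ before $\theta$ is known.

\emph{Stage 2 (DR Event).} The consumer is called with probability $p\in(0,1)$, independently of $\theta$. It learns $\theta$ and whether it is called, and then chooses $q$. Its cost when uncalled and when called is, respectively,
\begin{align*}
J^b(f,q,\theta)&=J^a(q,\theta)+\phi(f-q),\\
J^c(f,q,\theta)&=J^a(q,\theta)-\pi_2(f-q).
\end{align*}
Here $\pi_2>0$, and the penalty $\phi$ is convex, differentiable and nonnegative, with $\phi(0)=0$. The penalty of main interest is
\begin{equation}\label{eq:phi}
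\phi(x)=\frac{\max\{|x|-\epsilon,0\}^2}{2\lambda},\qquad \lambda>0,\ \epsilon\ge0.
\end{equation}
It is the quadratic penalty of \cite{source} when $\epsilon=0$, and the deadband penalty when $\epsilon>0$.

\subsection{Consumer's Optimization Problem}

Let $q^b=q^b(f,\theta)$ and $q^c=q^c(\theta)$ minimize $J^b$ and $J^c$ over $q$. The expected cost of the report $f$ is
\[
H(f)=p\,\E J^c(f,q^c,\theta)+(1-p)\,\E J^b(f,q^b,\theta).
\]
Throughout, we adopt the conventions implicit in \cite{source}. Reports and consumptions range over $\mathbb R$. The three minima over $q$ are attained, which is automatic for quadratic utility. The true baseline and, for each $f$, the three minimum costs are integrable in $\theta$.

\begin{definition}
An \emph{optimal report} $f^*$ is a minimizer of $H$, and its \emph{expected inflation} is $f^*-\bar q$. The program is \emph{individually rational} if joining it does not raise the expected cost, that is, if $H(f^*)\le\E J^a(q^a,\theta)$.
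\end{definition}

A \emph{plan} is a report together with any rule for choosing consumption from $\theta$ and the call. A plan with report $f$ has expected cost at least $H(f)$. Hence no plan has expected cost below $H(f^*)$.

\section{Optimal Baseline Report and Inflation}\label{sec:main}

In this section the utility is quadratic.

\subsection{The Consumer's Second Stage Problem}

The cost $J^a$ is a parabola in $q$ with vertex at $q^a$:
\begin{equation}\label{eq:parabola}
J^a(q,\theta)=J^a(q^a,\theta)+\frac{(q-q^a)^2}{2d}.
\end{equation}
Setting the $q$-derivatives of $J^c$ and $J^b$ to zero gives
\begin{equation}\label{eq:foc}
q^c-q^a=-d\pi_2,\qquad q^b-q^a=d\,\phi'(f-q^b).
\end{equation}
We will not need to solve the second equation.

\subsection{The Optimal Baseline Report}

The following lemma says that an optimizing consumer uses, on average, exactly what it would use outside the program.

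\begin{lemma}[Balance]\label{lem:balance}
Let $u$ be quadratic, and let $\phi$ be any penalty allowed in Section~\ref{sec:setup}. At an optimal report,
\[
p\,\E(q^c-q^a)+(1-p)\,\E(q^b-q^a)=0.
\]
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

Since $q^c-q^a=-d\pi_2$, the mean over-consumption of an uncalled consumer is
\begin{equation}\label{eq:over}
\E(q^b-q^a)=\frac{dp\pi_2}{1-p},
\end{equation}
whatever the penalty.

\begin{remark}
The lemma can be summed over consumers. If every recruited consumer has a quadratic utility, consumes without constraints and reports optimally, then the expected load of the whole pool during a DR event is the same as without the program. The called consumers do reduce their load, but the uncalled ones make up the difference in expectation.
\end{remark}

\subsection{Baseline Inflation and Individual Rationality}

We now state the main theorem.

\begin{theorem}\label{th:main}
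Let $u$ be quadratic with parameter $d>0$, and let $\phi$ be given by \eqref{eq:phi} with $\lambda>0$ and $\epsilon\ge0$. Then every optimal report satisfies
\begin{equation}\label{eq:main}
\left|\,f^*-\bar q-(d+\lambda)\frac{p\pi_2}{1-p}\,\right|\le\epsilon.
\end{equation}
If in addition $|q^a-\bar q|\le\epsilon$ almost surely, then the program is individually rational.
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

For $\epsilon=0$, inequality \eqref{eq:main} is the exact formula of \cite[Theorem~3]{source}. For $\epsilon>0$, its upper half is the bound of \cite[Theorem~4]{source}. That theorem assumes $q^a\in[q_{\min},q_{\max}]$ and $\max\{q_{\max}-\bar q,\bar q-q_{\min}\}\le\epsilon$. These conditions imply $|q^a-\bar q|\le\epsilon$, so its individual rationality claim follows as well.

As an illustration, take the values $p=0.1$, $\pi_2=0.05$, $d=\lambda=0.1$ and $\epsilon=0$ from \cite{source}. A called consumer reduces its load by $0.005$~kWh. It is uncalled nine times as often, so by balance it then over-consumes by $0.005/9$~kWh on average. The inflation is $1+\lambda/d=2$ times this amount, or about $0.0011$~kWh, in agreement with \cite[Table~II]{source}.

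The existence of $f^*$ is presupposed in \cite[Definition~1]{source}. In the present setting it is easy to verify.

\begin{lemma}\label{lem:exist}
If $u$ is quadratic and $\phi$ is given by \eqref{eq:phi}, then an optimal report exists.
\end{lemma}
\begin{proof}
See Appendix~C.
\end{proof}

\section{General Utility Functions}\label{sec:general}

The shift argument also applies when the utility is not quadratic. Following \cite{source}, define the expected marginal utility
\[
M(f)=p\,\E\mu(q^c,\theta)+(1-p)\,\E\mu(q^b,\theta).
\]

\begin{theorem}\label{th:general}
For any $u$ and $\phi$ satisfying the assumptions of Section~\ref{sec:setup}, the following hold.
\begin{enumerate}
\item[i)] $H$ is convex and $H'(f)=\pi_0-M(f)$. Hence a report $f$ is optimal if and only if $M(f)=\pi_0$.
\item[ii)] If $\phi$ is strictly convex, there is at most one optimal report.
\item[iii)] If $\phi(x)=x^2/(2\lambda)$, an optimal report satisfies $\E(f^*-q^b)=\lambda p\pi_2/(1-p)$.
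\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

Parts i) and ii) give \cite[Theorem~1]{source}. Letting $p\to0$ in part iii), and in \eqref{eq:main} with $\epsilon=0$, gives the two limits of \cite[Theorem~2]{source}.

\section{Conclusion}\label{sec:conclusion}

We derived the inflation formula and the deadband bound of \cite{source} from a single shift of the report and the consumption. For quadratic utility and unconstrained consumption, the shift shows that the program preserves mean consumption. With the penalty \eqref{eq:phi}, the expected inflation is then $1+\lambda/d$ times the mean over-consumption of an uncalled consumer, up to the half-width of the deadband.

\appendix

\subsection{Proof of Lemma~\ref{lem:balance}}

Let $X$ equal $q^c-q^a$ if the consumer is called and $q^b-q^a$ otherwise. It is integrable: consuming $f^*$ incurs no penalty, so \eqref{eq:parabola} gives $|q^b-q^a|\le|f^*-q^a|$. Let $t=\E X$, the mean over both $\theta$ and the call. We must show that $t=0$.

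Consider the plan that reports $f^*-t$ and consumes $q^c-t$ if called and $q^b-t$ otherwise. The reward and the penalty are unchanged. By \eqref{eq:parabola}, the expected cost therefore changes by
\[
\frac{\E\left[(X-t)^2-X^2\right]}{2d}=-\frac{t^2}{2d}.
\]
No plan costs less than $H(f^*)$, so $t=0$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

For the penalty \eqref{eq:phi}, the number $x-\lambda\phi'(x)$ is the point of $[-\epsilon,\epsilon]$ nearest to $x$. Thus $|x-\lambda\phi'(x)|\le\epsilon$. Put $x=f^*-q^b$, so that $\phi'(x)=(q^b-q^a)/d$ by \eqref{eq:foc}. This gives, for every $\theta$,
\[
\left|\,f^*-q^a-\Big(1+\frac{\lambda}{d}\Big)(q^b-q^a)\right|\le\epsilon.
\]
Taking expectations and using \eqref{eq:over} yields \eqref{eq:main}.

\emph{Individual rationality:} Consider the plan that reports $\bar q$ and always consumes $q^a$. If $|q^a-\bar q|\le\epsilon$ almost surely, it pays no penalty. Its expected reward is $p\pi_2\,\E(\bar q-q^a)=0$. Its expected cost is therefore $\E J^a(q^a,\theta)$, and $H(f^*)$ is no larger. \qed

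\subsection{Proof of Lemma~\ref{lem:exist}}

The costs $J^b$ and $J^c$ are jointly convex in $(f,q)$, so their minima over $q$ are convex in $f$. Hence $H$ is convex and, being finite, continuous. The term $\E J^c(f,q^c,\theta)$ is affine in $f$.

For any $q$, one of $|q-q^a|$ and $|f-q|$ is at least $|f-q^a|/2$. By \eqref{eq:phi}, \eqref{eq:parabola} and Jensen's inequality,
\[
\E\big[J^b(f,q^b,\theta)-J^a(q^a,\theta)\big]\ge
\frac{\max\{|f-\bar q|/2-\epsilon,0\}^2}{2\max\{d,\lambda\}}.
\]
So $H(f)\to\infty$ as $|f|\to\infty$, and $H$ attains its minimum. \qed

\subsection{Proof of Theorem~\ref{th:general}}

i) Let $h(f,\theta)=p\min_qJ^c+(1-p)\min_qJ^b$, so that $H=\E h$. As in Appendix~C, $h$ and $H$ are convex in $f$. Fix $f$ and $\theta$, and shift $f$, $q^b$ and $q^c$ by $t$. The reward and the penalty are unchanged, so, suppressing $\theta$,
\begin{align*}
h(f+t)-h(f)&\le p\,[J^a(q^c+t)-J^a(q^c)]\\
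&\quad+(1-p)\,[J^a(q^b+t)-J^a(q^b)]\\
&=tg+o(t),
\end{align*}
where $g=\pi_0-p\,\mu(q^c)-(1-p)\,\mu(q^b)$. Thus the right derivative of $h$ is at most $g$, and the left derivative is at least $g$. By convexity, both equal $g$.

For $0<|t|\le1$, the difference quotients of $h$ lie between the integrable functions $h(f)-h(f-1)$ and $h(f+1)-h(f)$. Dominated convergence gives $H'(f)=\E g=\pi_0-M(f)$.

ii) Two distinct pairs $(f,q)$ differ in $q$ or in $f-q$. So if $\phi$ is strictly convex, $J^b$ is jointly strictly convex. Its minimum over $q$ is attained and is therefore strictly convex in $f$. Since $p<1$, so is $H$.

iii) The second stage first order conditions are $\mu(q^c,\theta)=\pi_0+\pi_2$ and $\mu(q^b,\theta)=\pi_0-(f^*-q^b)/\lambda$. Substituting them in $M(f^*)=\pi_0$ gives $(1-p)\,\E(f^*-q^b)=\lambda p\pi_2$. \qed

\end{document}
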